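\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\g}{\gamma}
\newcommand{\ttS}{\mathtt{S}}
\newcommand{\ttB}{\mathtt{B}}
\newcommand{\SRev}{\mathrm{SRev}}
\newcommand{\pay}{\mathrm{pay}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{Optimal Long-Run Pricing in Repeated Posted-Price Auctions\\ with a Present-Biased Buyer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a seller who commits to a pricing algorithm against one strategic buyer with a fixed private valuation. If the two parties have the same discount and the buyer can fix his plan in advance, no algorithm beats the constant Myerson price. We find the optimal long-run revenue when the buyer is instead present-biased and sophisticated: he decides anew in each round and predicts his later decisions correctly. His weight on a delay of $k$ rounds is $\delta^kb_k$, where the log-convex sequence $b_k$ decreases from $1$ to $\beta\in(0,1)$. The seller is at least as patient and has the same long-run factor $\delta$.

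As the finite horizon grows and $\delta\to1$, the optimal revenue per discounted round converges to the value of a static linear program, in which incentive compatibility is relaxed by exactly the factor $\beta$. This holds for any number of goods and any distribution of monotone valuations with finite mean. Deterministic item prices approach this value in every equilibrium. Consequently, the limit revenue is at least a $1-\beta$ fraction of the full surplus, and this fraction is the best possible. For one good, the seller asymptotically obtains the full surplus if all valuations lie within a factor $1/\beta$ of each other, or if both parties use the same hyperbolic discount $1/(1+\kappa k)$.
\end{abstract}

\section{Introduction}

A seller who meets the same buyer many times would like to learn his valuation and then charge it. A strategic buyer anticipates this and hides his valuation. Vanunts and Drutsa~\cite{VD18,VD19} asked when learning nevertheless pays in repeated posted-price auctions, and how much. They proved that it is useless if the seller and the buyer have the same discount sequence, whatever that sequence is: the constant Myerson price is then optimal. They obtained gains from a difference between the two discounts.

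Their buyer selects a complete strategy before the first round. This is harmless if the discount is geometric or is attached to calendar dates. If a non-geometric discount describes the buyer's attitude to \emph{delay}, however, he will later want to revise his plan~\cite{Strotz}. The standard examples are the quasi-hyperbolic discount $1,\beta\delta,\beta\delta^2,\dots$~\cite{Laibson} and the hyperbolic one~\cite{LP}. We consider such a buyer and assume that he is \emph{sophisticated}~\cite{OR}. He knows the algorithm and foresees his own behavior. He may decline to buy in any round, and prices are non-negative. Thus the seller has no forecasting errors to exploit, and she can use neither fines nor subsidies.

We first observe that, under mild conditions, the constant price remains optimal for a common discount \emph{only if this discount is geometric} (Proposition~\ref{prop:const}). The main question is what replaces the Myerson revenue.

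To state the answer, define the buyer's \emph{shortfall} in an outcome as his payment plus the value that he forgoes by not receiving all the goods. A static mechanism is incentive compatible if truthful reporting minimizes the shortfall. Let $R_\beta(D)$ be the optimal revenue, for the valuation distribution $D$, of an individually rational static mechanism in which truthful reporting minimizes the shortfall \emph{up to the factor $1/\beta$}. Suppose that the buyer's discount is $\delta^kb_k$, with $b_k$ log-convex and decreasing to $\beta\in(0,1)$, and that the seller's discount rates lie between the buyer's rates and $\delta$. Theorem~\ref{th:main} states that
\[
\frac{\text{optimal expected revenue in $T$ rounds}}{\text{discounted number of rounds}}\;\longrightarrow\;R_\beta(D)
\qquad\text{as } T\to\infty,\ \delta\to1,
\]
and that the left-hand side never exceeds $R_\beta(D)$. The theorem allows several goods per round and arbitrary monotone valuations of bundles, with finite mean.

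The upper bound builds on an inequality of Kleinberg, Oren and Raghavan~\cite{KOR}. Our main contribution is the converse: \emph{every} mechanism that satisfies the relaxed constraints can be approximately implemented by posted prices (Proposition~\ref{prop:impl}). The algorithm lets the buyer choose a subscription plan and switch plans later at a cost. A final phase, whose length does not grow with the horizon, rewards him for ending on the plan intended for his valuation.

To see why this works, take one good and valuations $v_1<v_2<v_1/\beta$. Plan $i$ charges almost $Kv_i$ in advance for each $K$ rounds. A buyer with valuation $v_2$ who is on the cheap plan switches at his last opportunity, because of the final phase. One payment earlier, he therefore expects to switch anyway. Staying costs him about $Kv_1$ now and saves him about $Kv_2$ later, which he weighs by $\beta$. So he switches at once, and the argument continues back to the first round. Foreseeing this, he starts on the expensive plan. A bounded final incentive thus removes an information rent that is linear in the horizon.

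The limit revenue is always at least a $1-\beta$ fraction of the full surplus, and this constant is sharp (Theorem~\ref{th:value}). Static pricing guarantees no positive fraction. For one good with a positive valuation, the full surplus is obtained exactly when the valuations lie within a factor $1/\beta$ of each other. For one good it is also obtained, whatever the distribution, under a common hyperbolic discount. Hence a difference in patience between the two parties is not needed for learning to pay. A disagreement between the buyer's present and future preferences is enough, and $R_\beta(D)$ measures exactly what it is worth in the long run.

\section{Preliminaries, problem statement and related work}

\subsection{Setup of repeated posted-price auctions}

The game lasts $T$ rounds. In each round the seller offers fresh copies of the goods in $M=\{1,\dots,m\}$. The buyer has a fixed private \emph{valuation} $v:2^M\to[0,\infty)$, which is monotone under inclusion and satisfies $v(\emptyset)=0$. We write $|v|:=v(M)$ and $\|v-w\|:=\max_S|v(S)-w(S)|$. For $m=1$, the setting of~\cite{VD18}, we identify $v$ with the number $|v|$.

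A \emph{pricing algorithm} $\A$ assigns a vector of non-negative item prices to each history $(S_1,\dots,S_{t-1})$ of purchased bundles. The seller commits to $\A$ and announces it. In round $t$ the buyer takes a bundle $S_t\subseteq M$, possibly empty, pays the sum $\pi_t$ of its prices, and obtains the surplus $u_t:=v(S_t)-\pi_t$.

The \emph{discounts} $\{\g^\ttB_k\}_{k\ge0}$ of the buyer and $\{\g^\ttS_k\}_{k\ge0}$ of the seller are indexed by delay, with $\g^\ttB_0=\g^\ttS_0=1$. The seller's revenue is $\sum_{t=1}^T\g^\ttS_{t-1}\pi_t$, and $\Gamma^\ttS:=\sum_{t=1}^T\g^\ttS_{t-1}$.

\begin{definition}
A buyer strategy assigns a bundle to every history. It is an \emph{equilibrium} for $v$ if, at every history of every round $t$, the assigned bundle maximizes $\sum_{k=0}^{T-t}\g^\ttB_ku_{t+k}$, given that the strategy is followed from round $t+1$ on.
\end{definition}

Equilibria exist by backward induction, and ties may produce several. Let $\SRev^+(\A,v)$ and $\SRev^-(\A,v)$ be the largest and the smallest revenue over the equilibria for $v$. There are finitely many strategies, and the equilibrium conditions are linear inequalities in $v$. Hence these functions are measurable, and equilibria attaining them can be selected measurably.

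\begin{assumption}\label{as}
We have $\g^\ttB_k=\delta^kb_k$ and $\g^\ttS_k=\delta^ks_k$, where $\delta\in(0,1]$ and $\{b_k\},\{s_k\}$ are fixed positive sequences with $b_0=s_0=1$. The ratio $b_{k+1}/b_k$ is non-decreasing in $k$, and
\[
b_{k+1}/b_k\le s_{k+1}/s_k\le1\qquad\text{for all }k.
\]
The buyer's \emph{bias} is $\beta:=\lim_kb_k$.
\end{assumption}

The monotonicity of $b_{k+1}/b_k$ says that the buyer is most impatient about the near future. The assumption covers equal discounts ($s_k=b_k$) as well as a seller without bias ($s_k=1$).

\subsection{Notation and auxiliary definitions}

The valuation is drawn from a known distribution, $V\sim D$. We assume throughout that the \emph{full surplus} $\E|V|$ is finite.

A \emph{static mechanism} on a set $\Theta$ of valuations measurably assigns to each $w\in\Theta$ a lottery $x(w)$ over bundles and a payment $p(w)\ge0$. We write $v(x)$ for the expected value of a lottery $x$. The \emph{shortfall} of a buyer $v$ who reports $w$ is
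\[
c(v,w):=|v|-v(x(w))+p(w)\ge0 .
\]

\begin{definition}
For $\beta\in[0,1]$, a static mechanism is \emph{$\beta$-feasible} if
\begin{equation}\label{eq:feas}
c(v,v)\le|v|\quad\text{and}\quad\beta\,c(v,v)\le c(v,w)\qquad\text{for all }v,w\in\Theta.
\end{equation}
The supremum of $\E[p(V)]$ over the $\beta$-feasible mechanisms on the support of $D$ is denoted by $R_\beta(D)$.
\end{definition}

The constraints~\eqref{eq:feas} are linear in $(x,p)$, and the first one is individual rationality. Thus $R_0(D)=\E|V|$, while $R_1(D)$ is the usual optimal static revenue. For $m=1$ we have $R_1(D)=H_D(p^*)$, where the \emph{Myerson price} $p^*$ maximizes $H_D(p):=p\,\Prob[V\ge p]$~\cite{Myerson}.

\subsection{Problem statement}

We seek the limit of $\sup_\A\E[\SRev^\pm(\A,V)]/\Gamma^\ttS$ as $T\to\infty$ and $\delta\to1$, where $\delta=1$ is allowed, together with algorithms that approach it. We prove upper bounds for $\SRev^+$ and lower bounds for $\SRev^-$, so the answer does not depend on how the buyer breaks ties.

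\subsection{Related work}

That repeating the static optimum is optimal for a fixed type and a common discount goes back to Baron and Besanko~\cite{BB}. Vanunts and Drutsa~\cite{VD18,VD19} proved this for posted prices and studied unequal discounts. Regret minimization against a less patient buyer was studied in~\cite{ARS,MM,Drutsa,Zuo}. The buyer in these works maximizes a single objective throughout the game. Braverman et al.~\cite{BMSW} extract the full surplus from buyers who run certain learning algorithms; those buyers do not best-respond to the seller's algorithm.

Contracts for time-inconsistent consumers were studied in~\cite{DM,Galperti,GZ}, among others. The works closest to ours use options that are never chosen in equilibrium to relax incentive constraints. Esteban, Miyagawa and Shum~\cite{EMS} do this for consumers with self-control costs, Yu~\cite{Yu} for time-inconsistent consumers, and Ostrizek and Shishkin~\cite{OS} for agents whose preferences depend on frames chosen by the designer. That general idea is therefore not new. We determine exactly how far it goes in repeated sales, where the only instruments are non-negative prices and the buyer is never bound by a contract.

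Kleinberg, Oren and Raghavan~\cite[Theorem~2.1]{KOR} proved that a sophisticated agent with the discount $1,\beta,\beta,\dots$ pays at most $1/\beta$ times the shortest-path cost in an acyclic graph with non-negative edge costs. Lemma~\ref{lem:cost} adapts their induction. Their example of tightness concerns an agent with known costs, whereas we need a single algorithm that steers all the private valuations at once. Our construction uses the tendency of sophisticated agents to take immediate rewards too early~\cite{OR}. Starting an unraveling argument from a small strict incentive is in the spirit of Abreu and Matsushima~\cite{AM}. Finally, Balseiro, Besbes and Castro~\cite{BBC} study static selling under an assumed additive relaxation of incentive compatibility. Our relaxation is multiplicative and is derived from exact equilibrium behavior.

\section{Constant pricing algorithms}

We begin by showing that the optimality of the constant price is special to geometric discounts. Assumption~\ref{as} is not needed here.

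\begin{proposition}\label{prop:const}
Let $m=1$ and $T\ge3$, and let both parties have the discount $1=\g_0\ge\g_1\ge\dots\ge\g_{T-1}>0$. Suppose that the distribution function of $D$ is continuous and is differentiable at $p^*>0$. Then the constant price $p^*$ is optimal if and only if $\g_k=\g_1^k$ for all $k<T$.
\end{proposition}

\begin{proof}
For a geometric discount, backward induction is ordinary dynamic programming, so every equilibrium maximizes the buyer's first-round objective. By~\cite[Theorem~1]{VD18}, no algorithm earns more than $\Gamma^\ttS H_D(p^*)$ from such a buyer.

Otherwise $\Delta:=\g_1\g_k-\g_{k+1}\ne0$ for some $1\le k\le T-2$. Take a small $\xi>0$ and put $y:=\xi\,\mathrm{sign}\,\Delta$. Offer $p^*+\g_ky$ in round $2$. In round $2+k$ offer $p^*-2\xi-y$ if the offer of round $2$ was accepted, and $p^*-2\xi$ if it was not. In all other rounds offer $p^*$. The buyer's gain from accepting in round $2$ is
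\[
v-p^*-\g_ky+\g_k\big[(v-p^*+2\xi+y)_+-(v-p^*+2\xi)_+\big].
\]
It is non-decreasing in $v$ because $\g_k\le1$, and it equals $v-p^*$ for $v\ge p^*-\xi$. So, apart from finitely many valuations, he accepts in round $2$ exactly when $v>p^*$, and he is truthful in the other rounds. The expected revenue exceeds that of the constant price by
\[
|\Delta|\,\xi\,\Prob[V\ge p^*]+\g_{k+1}\big(H_D(p^*-2\xi)-H_D(p^*)\big).
\]
This is positive for small $\xi$, since $H_D'(p^*)=0$.
\end{proof}

\section{Upper bound on the revenue}

In this section Assumption~\ref{as} holds. We fix an algorithm, a valuation $v$ and an equilibrium for $v$. The shortfall in round $t$ is $c_t:=|v|-u_t\ge0$.

\begin{lemma}\label{lem:cost}
Let $c_t$ be the shortfalls of $v$ on the equilibrium path, and let $c'_t$ be his shortfalls along any other sequence of purchases. Then $\beta\sum_t\g^\ttS_{t-1}c_t\le\sum_t\g^\ttS_{t-1}c'_t$.
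\end{lemma}

\begin{proof}
For a history $h$ of round $t$, let $C(h)$ be the value of $\sum_k\g^\ttB_kc_{t+k}$ when the equilibrium is played from $h$. The buyer at $h$ minimizes this sum. Let $h'_1,\dots,h'_T$ be the histories along the other sequence, and put $C(h'_{T+1}):=0$. At $h'_t$ he could move to $h'_{t+1}$. Shortfalls are non-negative and $\g^\ttB_{k+1}\le\delta\g^\ttB_k$, so
\[
C(h'_t)\le c'_t+\delta\,C(h'_{t+1}).
\]
Hence $\sum_t\g^\ttB_{t-1}c_t\le\sum_t\delta^{t-1}c'_t$. Since $s_k/b_k$ is non-decreasing and $s_k$ is non-increasing,
\[
\sum_t\g^\ttS_{t-1}c_t\le\frac{s_{T-1}}{b_{T-1}}\sum_t\g^\ttB_{t-1}c_t
\le\frac{s_{T-1}}{b_{T-1}}\sum_t\delta^{t-1}c'_t\le\frac1{b_{T-1}}\sum_t\g^\ttS_{t-1}c'_t .
\]
It remains to use $b_{T-1}\ge\beta$.
\end{proof}

Individual rationality also needs a proof, because the buyer cannot commit to stop buying.

\begin{lemma}\label{lem:ir}
On the equilibrium path, $\sum_t\g^\ttS_{t-1}u_t\ge0$.
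\end{lemma}

\begin{proof}
Define $f_1,f_2,\dots$ by $\g^\ttB_n=\sum_{j=1}^nf_j\g^\ttB_{n-j}$ for $n\ge1$. These numbers are non-negative, as shown by Kaluza~\cite{Kaluza}. Indeed, $f_1>0$, the ratios $\nu_k:=\g^\ttB_{k+1}/\g^\ttB_k$ are non-decreasing, and
\[
f_{n+1}=\sum_{j=1}^nf_j\g^\ttB_{n-j}(\nu_n-\nu_{n-j}).
\]

Let $Y(h)$ be the equilibrium value of the buyer's objective at a history $h$ of round $t$. Suppose that he buys nothing at $h$, after which equilibrium play passes through $h'_{t+1},\dots,h'_T$ with surpluses $u'_{t+1},\dots,u'_T$. Then
\[
Y(h)\ge\sum_{n=1}^{T-t}\g^\ttB_nu'_{t+n}=\sum_{j=1}^{T-t}f_jY(h'_{t+j}).
\]
By backward induction, $Y\ge0$ at all histories.

Put $\omega_n:=\g^\ttS_n-\sum_{j=1}^nf_j\g^\ttS_{n-j}$ for $n\ge0$. We have $\omega_n\ge0$, because $\g^\ttS_{n-j}/\g^\ttS_n\le\g^\ttB_{n-j}/\g^\ttB_n$. The generating functions satisfy $\g^\ttB=1/(1-f)$ and $\omega=(1-f)\g^\ttS$, so $\g^\ttS$ is the convolution of $\omega$ and $\g^\ttB$. If $h_1,\dots,h_T$ is the equilibrium path, it follows that $\sum_t\g^\ttS_{t-1}u_t=\sum_t\omega_{t-1}Y(h_t)\ge0$.
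\end{proof}

\begin{proposition}\label{prop:upper}
Under Assumption~\ref{as}, $\E[\SRev^+(\A,V)]\le\Gamma^\ttS R_\beta(D)$ for all $T$, $\delta$ and $\A$.
\end{proposition}

\begin{proof}
For each $w$, select an equilibrium with the largest revenue. Draw a round $t$ with probability $\g^\ttS_{t-1}/\Gamma^\ttS$. Let $x(w)$ be the law of the bundle that $w$ buys in this round, and let $p(w)$ be his expected payment in it. Lemma~\ref{lem:ir} gives the first constraint in~\eqref{eq:feas}. Lemma~\ref{lem:cost}, applied to the purchases of $w$, gives the second.
\end{proof}

\begin{remark}
The bound also holds if the seller may randomize and offer any finite menu of priced lotteries in each round, provided that payments are non-negative and buying nothing is always free. Both inductions go through with expectations conditional on the buyer's history.
\end{remark}

\section{Quasi-hyperbolic buyer}

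We now prove the converse for the discount $1,\beta,\beta,\dots$ with $0<\beta<1$. We call a buyer with this discount a \emph{$\beta$-buyer}, and we put $\lambda:=1/\beta-1>0$. Dividing his objective by $\beta$ shows that in each round he maximizes
\begin{equation}\label{eq:obj}
(\text{total undiscounted surplus})+\lambda\cdot(\text{surplus in the current round}).
\end{equation}
The total may be counted from any fixed earlier round.

Fix a compact set $\Theta$ of non-zero valuations, a probability measure $\mu$ on $\Theta$, and a continuous $\beta$-feasible mechanism $(x,p)$ on $\Theta$. After rescaling, $a\le|v|\le1$ on $\Theta$ for some $a>0$. A round is \emph{closed} if every good costs $2$. Let
\[
\psi(v,\rho):=\max_S\big(v(S)-\rho\cdot\#S\big)
\]
be the best surplus when every good costs $\rho$. It is $1$-Lipschitz in $v$, and it goes continuously from $|v|$ to $0$ as $\rho$ goes from $0$ to $1$.

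A \emph{price list} $P$ is a finite sequence of price vectors that does not react to purchases. A buyer who faces a price list at the end of the game takes a best bundle in each round. We denote his total surplus by $P(v)$. The following lemma, proved in Appendix~\ref{app:keys}, supplies the final phase of the algorithm.

\begin{lemma}\label{lem:keys}
For any $\eta,\varepsilon>0$ there are valuations $w_1,\dots,w_N\in\Theta$, disjoint measurable sets $\Theta_1,\dots,\Theta_N\subseteq\Theta$ of total $\mu$-measure at least $1-\varepsilon$, and price lists $P_1,\dots,P_N$ of equal length, such that every $v\in\Theta_i$ satisfies
\[
\|v-w_i\|\le\eta\qquad\text{and}\qquad P_i(v)\ge P_j(v)+1\quad\text{for all }j\ne i.
\]
\end{lemma}

\subsection{The switching algorithm}

{\bf Strict constraints.} Fix $\theta\in(0,1/2)$. Mix $(x,p)$, taken with weight $1-2\theta$, with the outcomes ``$M$ for free'' and ``nothing for free'', taken with weight $\theta$ each. The shortfall becomes $(1-2\theta)c(v,w)+\theta|v|$. Next, round the probabilities of all bundles other than $M$ down to multiples of $1/K$, and give the remainder to $M$. This changes each shortfall by at most $2^m/K$.

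Call the result $(\bar x,\bar p)$. Let $\bar c$ be its shortfall and $\bar u(v,w):=|v|-\bar c(v,w)$ its surplus. Put $\sigma:=\theta a\min\{1,\lambda\}/2$. For every large enough integer $K$ and all $v,w\in\Theta$,
\begin{equation}\label{eq:slack}
\bar u(v,v)\ge\sigma,\qquad(1+\lambda)\,\bar c(v,w)-\bar c(v,v)\ge\sigma,\qquad K\sigma\ge2\lambda,
\end{equation}
because the first two left-hand sides are at least $2\sigma$ before rounding. Note also that $\bar p\le1$.

{\bf Blocks.} A \emph{$w$-block} consists of $K$ rounds with prescribed bundles $S_1=M,S_2,\dots,S_K$, whose empirical distribution is $\bar x(w)$. In round $1$, good $1$ costs $K\bar p(w)$. All other prices in the block are zero. Round $k$ is \emph{monitored} if $k=1$ or $S_k\ne M$. The buyer \emph{deviates} if he takes a bundle other than $S_k$ in a monitored round $k$. Purchases in the other rounds are ignored.

Let $o^w_k(v)$ be the surplus from $S_k$ in round $k$. For a monitored round, let $e^w_k(v)\in[0,1]$ be the best surplus from any other bundle, and define the \emph{temptation} $\tau^w_k(v):=e^w_k(v)-o^w_k(v)$. For the other rounds put $\tau^w_k(v):=0$. Then $\tau^w_k(v)=|v|-v(S_k)$ for $k>1$, and $\tau^w_1(v)\ge K\bar p(w)-1$. Therefore
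\begin{equation}\label{eq:tempt}
\sum_{k=1}^Ko^w_k(v)=K\bar u(v,w),\qquad\sum_{k=1}^K\tau^w_k(v)\ge K\bar c(v,w)-1,\qquad-1\le\tau^w_k(v)\le K+1.
\end{equation}
The functions $o^w_k$ and $e^w_k$ are $1$-Lipschitz in $v$.

{\bf Gifts.} The bound~\eqref{eq:tempt} controls the total temptation in a block, but we will need enough of it in every monitored round. We arrange this by a gift that depends on the time of the deviation. For $w,z\in\Theta$ and a monitored round $k$ of the $w$-block, put
\begin{equation}\label{eq:gift}
g(w,k,z):=g_0+\sum_{l<k}\Big(\lambda\tau^w_l(z)-\frac\sigma2\Big)-\sum_{l<k}o^w_l(z)-e^w_k(z).
\end{equation}
Choose the constant $g_0$ and an integer $L\ge1$ so that $0\le g(w,k,z)\le La$ for all arguments. The \emph{gift} for $(w,k,z)$ consists of $L$ rounds in which every good costs $\rho$, where $\rho$ solves $L\psi(z,\rho)=g(w,k,z)$.

{\bf Remaining parameters.} Choose $\eta>0$ with
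\begin{equation}\label{eq:eta}
(4K+2L+2\lambda)\,\eta<\sigma/2,
\end{equation}
and apply Lemma~\ref{lem:keys}. We call $1,\dots,N$ the \emph{labels}. Put $C:=L+\lambda+1$, and choose integers $\ell$ and $\Lambda$ with
\begin{equation}\label{eq:ell}
(\ell-1)K\ge N+L,\qquad\frac{\ell K\sigma}2\ge(1+\lambda)(K+1)+L+C,\qquad\Lambda\ge(\ell+2)K+C.
\end{equation}
Finally, let $Q$ be any positive integer. No other parameter depends on $Q$.

{\bf The algorithm.} An \emph{announcement} takes $N$ rounds. All goods are free until the buyer first takes a non-empty bundle, and the remaining rounds are closed. If this happens in the $j$-th round, the label becomes $j$. If it never happens, the label becomes $N$.

The algorithm consists of an announcement, then $Q+\ell$ \emph{slots} of $K$ rounds each, and then a final phase. Suppose that slot $q$ starts with label $j$.
\begin{enumerate}
\item If $q\le Q$, the slot is a $w_j$-block. If the buyer does not deviate, slot $q+1$ starts with label $j$.
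\item If he deviates in round $k$ of this block, then the rest of slot $q$ and the slots $q+1,\dots,q+\ell-1$ are replaced by an announcement of a new label $j'$, the gift for $(w_j,k,w_{j'})$, and closed rounds. Slot $q+\ell$ starts with label $j'$.
\item If $q>Q$, nothing is monitored and the label is kept. Every good costs $\rho$, where $\psi(w_j,\rho)=\bar u(w_j,w_j)$.
\end{enumerate}
The final phase consists of $\Lambda$ copies of $P_j$, where $j$ is the last announced label.

\subsection{Behavior of the buyer}

\begin{lemma}\label{lem:main}
In every equilibrium, a $\beta$-buyer with $v\in\Theta_i$ announces $i$ at the start and never deviates.
\end{lemma}

\begin{proof}
Put $z:=w_i$. Let $G_q$ be the total surplus of $v$ from the start of slot $q$ to the end of the game if the label is $i$, he never deviates, and he takes best bundles in the unmonitored rounds. For both kinds of slots,
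\begin{equation}\label{eq:G}
|G_q-G_{q+1}-K\bar u(z,z)|\le K\eta,\qquad\text{and hence}\qquad G_q-G_{q+1}\ge K\sigma/2 .
\end{equation}

Let $q\le Q$, let $j$ be any label, and let $k$ be a monitored round of the $w_j$-block. Consider the play in which the buyer starts slot $q$ with label $j$, deviates first in round $k$ with the best other bundle, announces $i$, and never deviates again, taking best bundles wherever he is free to do so. Let $X^j_{q,k}$ be its total surplus from the start of slot $q$. The announcement contributes $|v|$. By~\eqref{eq:gift} and the Lipschitz bounds,
\begin{equation}\label{eq:X}
\Big|X^j_{q,k}-g_0-|v|-G_{q+\ell}-\sum_{l<k}\Big(\lambda\tau^{w_j}_l(z)-\frac\sigma2\Big)\Big|\le(K+L)\eta .
\end{equation}
No round yields more than $1$, and the payment in a block is at most $K$. With~\eqref{eq:G} and~\eqref{eq:ell}, this gives
\begin{equation}\label{eq:crude}
G_{q+\ell}-K\le X^j_{q,k}\le K+1+L+G_{q+\ell}\le G_q-C-\lambda(K+1).
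\end{equation}

Fix an equilibrium. We prove the following by backward induction on $q\le Q+\ell$, for every history at which slot $q$ starts with some label $j$. Totals are counted from the start of this slot.
\begin{itemize}
\item[(a)] If $j=i$, the buyer never deviates and his total is $G_q$.
\item[(b)] If $j\ne i$, his total is at most $G_q-C$.
\item[(c)] If $j\ne i$ and $q\le Q$, his total is exactly $X^j_{q,1}$.
\end{itemize}
We use repeatedly that, among choices leading to the same future total, he takes one with the best current surplus.

\emph{The last slots.} For $q>Q$ the rest of the game is a price list, so (a) holds and $G_q\ge\Lambda P_i(v)$. With a label $j\ne i$ the total is at most
\begin{equation}\label{eq:wrong}
\ell K+\Lambda P_j(v)\le\ell K+\Lambda P_i(v)-\Lambda,
\end{equation}
which gives (b) by~\eqref{eq:ell}. From now on let $q\le Q$, and assume the claims for all later slots.

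\emph{After a deviation he announces $i$.} By (a) and (b) for slot $q+\ell$, the total surplus that follows the announcement is at least $G_{q+\ell}$ for the label $i$. For any other label it is at most $L+G_{q+\ell}-C=G_{q+\ell}-\lambda-1$. The announcement itself yields at most $|v|$, and it yields exactly $|v|$ if he takes $M$. Its timing affects~\eqref{eq:obj} by at most $\lambda$. So he takes a bundle of value $|v|$ in its $i$-th round if he has taken nothing before, and consequently he waits in all earlier rounds. Thus the best deviation in round $k$ gives the total $X^j_{q,k}$. By~\eqref{eq:obj}, its \emph{advantage} over the prescribed bundle is
\[
X^j_{q,k}+\lambda\tau^{w_j}_k(v)-(\text{the equilibrium total if he takes the prescribed bundle}).
\]

\emph{With the label $i$ he does not deviate.} Go backward through the rounds of the slot. If he does not deviate in its later rounds, the prescribed bundle gives the total $G_q$, by (a) for slot $q+1$. By~\eqref{eq:tempt} and~\eqref{eq:crude}, the advantage of deviating is at most $-C<0$. This proves (a).

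\emph{With a label $j\ne i$ he deviates in the last monitored round.} Write $w:=w_j$, and let $k$ be this round. If $q=Q$, then~\eqref{eq:tempt}, \eqref{eq:crude} and~\eqref{eq:wrong} bound the advantage from below by
\[
\big(\Lambda P_i(v)-K\big)-\lambda-\big(K+\ell K+\Lambda P_i(v)-\Lambda\big)\ge C-\lambda>0 .
\]
If $q<Q$, the prescribed bundle gives the total $K\bar u(v,w)+X^j_{q+1,1}$, by (c) for slot $q+1$. Apply~\eqref{eq:X} to $X^j_{q,k}$ and $X^j_{q+1,1}$, apply~\eqref{eq:G} to $G_{q+\ell}-G_{q+\ell+1}$, and replace $v$ by $z$ in $\tau^w_k(v)$ and $\bar u(v,w)$. Recall that $\tau^w_l=0$ for $l>k$. Up to an error of at most $(4K+2L+2\lambda)\eta$, the advantage equals
\begin{align*}
&\lambda\sum_{l=1}^K\tau^w_l(z)-(k-1)\frac\sigma2+K\bar u(z,z)-K\bar u(z,w)\\
&\qquad\ge K\big[(1+\lambda)\,\bar c(z,w)-\bar c(z,z)\big]-\lambda-(K-1)\frac\sigma2\;\ge\;\frac\sigma2 .
\end{align*}
The first inequality uses~\eqref{eq:tempt}, and the second uses~\eqref{eq:slack}. By~\eqref{eq:eta}, the advantage is positive.

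\emph{He then deviates in every earlier monitored round.} Let $k<k'$ be consecutive monitored rounds, and suppose that he deviates in round $k'$ whenever he reaches it. The prescribed bundle in round $k$ then gives the total $X^j_{q,k'}$. By~\eqref{eq:X} and~\eqref{eq:eta},
\[
X^j_{q,k}+\lambda\tau^w_k(v)-X^j_{q,k'}\ge(k'-k)\frac\sigma2-2(K+L)\eta-2\lambda\eta>0 .
\]
Hence he deviates already in round $1$. This proves (c), and (b) follows from~\eqref{eq:crude}.

The induction is complete. The argument for announcements, now with no gift and with (a) and (b) for slot $1$, shows that his initial announcement is $i$.
\end{proof}

\begin{proposition}\label{prop:impl}
Let $0<\beta<1$. Let $(x,p)$ be a continuous $\beta$-feasible mechanism on a compact set $\Theta$ of non-zero valuations, let $\mu$ be a probability measure on $\Theta$, and let $\varepsilon>0$. Then there are a horizon $n$, an $n$-round pricing algorithm and a set $\Theta'\subseteq\Theta$ with $\mu(\Theta')\ge1-\varepsilon$ such that, in every equilibrium of a $\beta$-buyer with $v\in\Theta'$,
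\[
\Big|\frac1n\sum_{t=1}^nv(S_t)-v(x(v))\Big|\le\varepsilon\qquad\text{and}\qquad\Big|\frac1n\sum_{t=1}^n\pi_t-p(v)\Big|\le\varepsilon .
\]
\end{proposition}

\begin{proof}
Use the switching algorithm and $\Theta':=\bigcup_i\Theta_i$. By Lemma~\ref{lem:main}, a buyer $v\in\Theta_i$ receives the average value $v(\bar x(w_i))$ and makes the average payment $\bar p(w_i)$ over the first $Q$ slots. By uniform continuity, these are within $\varepsilon/2$ of $v(x(v))$ and $p(v)$ if we take $\theta$ small, then $K$ large, and then $\eta$ small. The number of other rounds does not depend on $Q$, and values and payments in them are bounded. It remains to take $Q$ large.
\end{proof}

\section{General discounts}

\subsection{Optimal long-run revenue}

A general discount is reduced to the quasi-hyperbolic one by interleaving many copies of an algorithm. In this subsection we allow $\beta=0$; a $0$-buyer is myopic. For an $n$-round algorithm $\A$, let $\pay_\A(v)$ be the smallest value of $\frac1n\sum_t\pi_t$ over the equilibria of a $\beta$-buyer with valuation $v$. The next lemma removes ties by perturbing the prices. It is proved in Appendix~\ref{app:ties}.

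\begin{lemma}\label{lem:ties}
For every $n$-round algorithm $\A$ and every $\varepsilon>0$ there are an $n$-round algorithm $\A'$, a number $\zeta>0$ and a bounded measurable set $\Omega$ of valuations with two properties. First, a $\beta$-buyer with $v\in\Omega$ has a unique equilibrium against $\A'$, and at every history he prefers its bundle to every other by at least $\zeta$. Second,
\[
\E[\pay_{\A'}(V)\mathbf 1_{V\in\Omega}]\ge\E[\pay_\A(V)]-\varepsilon .
\]
\end{lemma}

\begin{proposition}\label{prop:transfer}
Let Assumption~\ref{as} hold with $\beta<1$ and $\sum_ks_k=\infty$. Then, for every $n$ and every $n$-round algorithm $\A$,
\[
\liminf_{T\to\infty,\ \delta\to1}\ \sup_{\tilde\A}\frac{\E[\SRev^-(\tilde\A,V)]}{\Gamma^\ttS}\ge\E[\pay_\A(V)],
\]
where the supremum is over $T$-round algorithms.
\end{proposition}

\begin{proof}
Take $\A'$, $\zeta$ and $\Omega$ from Lemma~\ref{lem:ties}. Let $U>0$ bound the absolute values of all one-round surpluses in $\A'$ for valuations in $\Omega$. For $J\ge1$ and $1\le l<n$ we have $\delta^{nJ}\beta\le\g^\ttB_{lJ}\le b_J$. So we can fix $J$ such that, for all $\delta$ close enough to $1$,
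\begin{equation}\label{eq:close}
|\g^\ttB_{lJ}-\beta|\le\frac{\zeta}{4nU}\qquad\text{for }1\le l<n .
\end{equation}

Split the horizon into periods of $nJ$ rounds. In each period run $J$ separate copies of $\A'$, where copy $j$ uses the rounds $j,j+J,\dots,j+(n-1)J$ of the period. In the last incomplete period, if there is one, all goods are free.

We claim that a buyer $v\in\Omega$ plays the unique strategy of Lemma~\ref{lem:ties} in every copy. Suppose that this holds at all histories after round $t$. Then his choice in round $t$ affects his surplus only in the current copy. The later rounds of this copy have the weights $\g^\ttB_J,\g^\ttB_{2J},\dots$. By~\eqref{eq:close}, using these weights in place of $\beta$ changes the difference between any two choices by at most $\zeta/2$. So the same bundle is strictly best, and the claim follows by backward induction.

He therefore pays $nJ\,\pay_{\A'}(v)$ in every complete period. Each of the seller's weights in a period is at least each of her weights in the next one. Hence her revenue is at least $(\Gamma^\ttS-nJ)\,\pay_{\A'}(v)$. Finally, $\Gamma^\ttS\to\infty$, and $\varepsilon$ in Lemma~\ref{lem:ties} is arbitrary.
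\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $m\ge1$, let $D$ be a distribution of monotone valuations with $\E|V|<\infty$, and let Assumption~\ref{as} hold with $0<\beta<1$.
\begin{enumerate}
\item For all $T$, $\delta$ and $\A$ we have $\E[\SRev^+(\A,V)]\le\Gamma^\ttS R_\beta(D)$.
\item For every $\varepsilon>0$ there are $T_0$ and $\delta_0<1$ such that, whenever $T\ge T_0$ and $\delta\in[\delta_0,1]$, some pricing algorithm $\A$ satisfies $\E[\SRev^-(\A,V)]\ge\Gamma^\ttS(R_\beta(D)-\varepsilon)$.
\end{enumerate}
Both statements also hold for $\beta=0$ if $m=1$ and $\sum_ks_k=\infty$.
\end{theorem}

\begin{proof}
The first statement is Proposition~\ref{prop:upper}. If $\beta>0$, then $s_k\ge b_k\ge\beta$, so $\sum_ks_k=\infty$ in all cases. By Proposition~\ref{prop:transfer}, it suffices to find algorithms with $\E[\pay_\A(V)]$ arbitrarily close to $R_\beta(D)$.

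Let $\beta>0$, and let $(x,p)$ be $\beta$-feasible with $\E[p(V)]>0$. Note that $0\le p(v)\le|v|$. By Lusin's theorem there is a compact set $\Theta$ of non-zero valuations on which $(x,p)$ is continuous and for which $\E[p(V)\mathbf 1_{V\in\Theta}]$ is as close to $\E[p(V)]$ as we wish. Apply Proposition~\ref{prop:impl} with accuracy $\varepsilon'$ and with $\mu$ equal to $D$ conditioned on $\Theta$. Payments are non-negative, so
\[
\E[\pay_\A(V)]\ge\E[p(V)\mathbf 1_{V\in\Theta}]-\varepsilon'\big(1+\max_{v\in\Theta}|v|\big).
\]
Since $\varepsilon'$ is arbitrary, this settles the case $\beta>0$.

Let $\beta=0$ and $m=1$. Offer the prices $\xi,2\xi,\dots,N\xi$, and then offer the highest accepted price, or zero if there is none, until round $n$. For a myopic buyer, $\pay_\A(v)\ge(1-N/n)(\min\{v,N\xi\}-\xi)$. The expectation of this bound can be made arbitrarily close to $\E V=R_0(D)$.
\end{proof}

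\begin{remark}
Let $m=1$, and let both parties have the hyperbolic discount $1/(1+\kappa k)$ with $\kappa>0$. Assumption~\ref{as} holds with $\delta=1$ and $\beta=0$, and the sum of the weights diverges. So the optimal revenue per discounted round tends to $\E V$. With the same two sequences, a continuous $D$ and a buyer who can commit to a plan, it equals $H_D(p^*)$~\cite[Theorem~1]{VD18}.
\end{remark}

\subsection{The value of the static program}

\begin{theorem}\label{th:value}
Let $0<\beta<1$.
\begin{enumerate}
\item For every $m$ and every $D$ with $\E|V|<\infty$,
\[
\max\big\{R_1(D),\,(1-\beta)\E|V|\big\}\le R_\beta(D)\le\Big(\sqrt{R_1(D)}+\sqrt{(1-\beta)\E|V|}\Big)^2 .
\]
\item The infimum of $R_\beta(D)/\E|V|$ over distributions with $0<\E|V|<\infty$ equals $1-\beta$, already for $m=1$.
\item If $m=1$ and $V>0$ almost surely, then $R_\beta(D)=\E V$ if and only if $\beta\operatorname{ess\,sup}V\le\operatorname{ess\,inf}V$.
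\end{enumerate}
\end{theorem}

\begin{proof}
1. Every $1$-feasible mechanism is $\beta$-feasible. Next, give $M$ with probability $1-\beta$ and nothing otherwise, and charge $(1-\beta)|w|$ for the report $w$. Then $c(v,v)=|v|$ and $c(v,w)\ge\beta|v|$, so this mechanism is $\beta$-feasible.

For the upper bound we use the rounding argument attributed to Nisan in~\cite{BBHM}. In a $\beta$-feasible mechanism, misreporting gains at most $(1-\beta)c(v,v)\le(1-\beta)|v|$. Take the closure of the set of its outcomes, add the null outcome, and multiply all payments by $1-\theta$, where $\theta\in(0,1)$. Let every buyer choose a best outcome, with a measurable rule for ties. The result is $1$-feasible. If $v$ chooses an outcome whose original payment was $p'$, then comparing it with his original outcome gives $\theta(p(v)-p')\le(1-\beta)|v|$. Hence
\[
R_\beta(D)\le\frac{R_1(D)}{1-\theta}+\frac{(1-\beta)\E|V|}{\theta}.
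\]
Taking the infimum over $\theta$ gives the claim.

2. Let $V$ take values in $[1,h]$, with $\Prob[V\ge y]=1/y$ on this interval. Then $R_1(D)=1$ and $\E V=1+\ln h$. Let $h\to\infty$ in part~1.

3. If the condition holds, always allocating the good and charging the reported value is $\beta$-feasible. Conversely, suppose that $\beta$-feasible mechanisms $(x_n,p_n)$ satisfy $\E[p_n(V)]\to\E V$, where $x_n(v)$ denotes the probability of allocation. We have $p_n(v)\le vx_n(v)\le v$. So, along a subsequence, $p_n(v)\to v$ and $x_n(v)\to1$ on a set of full measure. Passing to the limit in~\eqref{eq:feas} gives $\beta v\le w$ for all $v,w$ in this set.
\end{proof}

We may also treat $M$ as a single good of value $|v|$. Theorems~\ref{th:main} and~\ref{th:value} then show that posting prices only for the whole bundle asymptotically earns at least a $1-\beta$ fraction of the optimal revenue, however the item values are correlated. In the static problem, bundling guarantees no positive fraction even for two goods~\cite{HN}.

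\subsection{Case study}

{\bf Two valuations.} Let $m=1$, and let $V=v_2$ with probability $\alpha$ and $V=v_1$ otherwise, where $0<v_1<\beta v_2$. If the low buyer receives the good with probability $y$, then~\eqref{eq:feas} implies
\[
p(v_1)\le v_1y,\qquad p(v_2)\le\min\Big\{v_2,\ \frac{v_2(1-y)+v_1y}{\beta}\Big\}.
\]
Both bounds are attained by a $\beta$-feasible mechanism that always serves the high buyer. The revenue is piecewise linear in $y$, and it increases up to $y=(1-\beta)v_2/(v_2-v_1)$. Therefore
\[
R_\beta(D)=\max\Big\{\alpha v_2+(1-\alpha)\frac{(1-\beta)v_1v_2}{v_2-v_1},\ \ (1-\alpha)v_1+\frac{\alpha v_1}\beta\Big\}.
\]

{\bf The uniform distribution.} Let $V$ be uniform on $[0,1]$, and fix a threshold $r\le\beta$. Serve a buyer $v<r$ with probability $1-\beta$ for the payment $(1-\beta)v$. Serve a buyer $v\ge r$ with certainty for the payment $\min\{v,r/\beta\}$. Then $c(v,v)=\min\{v,r/\beta\}$ and $c(v,w)\ge\min\{\beta v,r\}$, so the mechanism is $\beta$-feasible. Its revenue is $r/\beta-r^2(\beta+\beta^{-2})/2$. The choice $r=\beta/(1+\beta^3)$ gives
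\[
R_\beta(D)\ge\frac1{2(1+\beta^3)} .
\]
For $\beta=0.7$ this lower bound exceeds $0.37$, while the Myerson revenue is $0.25$ and the full surplus is $0.5$.

\section{Conclusions}

We found the optimal long-run revenue of repeated posted pricing against a sophisticated present-biased buyer. Under Assumption~\ref{as} with $0<\beta<1$, the dynamic problem reduces in the limit to a static one whose incentive constraints are relaxed by the factor $\beta$. The discount sequences enter the answer only through this number. The seller secures at least a $1-\beta$ fraction of the full surplus, even when she is no more patient than the buyer.

Our lower bound is asymptotic, and we have not estimated the horizon that it requires. It also relies on a last round, from which the unraveling starts. Rates of convergence, the set of equilibria of the infinite game, and the corresponding characterization for several competing buyers remain open.

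\appendix
\section{Missing proofs}

\subsection{Proof of Lemma~\ref{lem:keys}}\label{app:keys}

We implement a spherical scoring rule (see~\cite{GR}) with $2^m$ \emph{basic} price vectors. For each non-empty $S$, take the vector with price $0$ on $S$ and price $2$ outside $S$. By monotonicity, its best surplus is $v(S)$. Add the vector with all prices equal to $\rho_0:=a/(2m)$, whose best surplus is $\psi(v,\rho_0)>0$. Let $\Phi(v)\in[0,1]^{2^m}$ list these surpluses, and put $\varphi(v):=\Phi(v)/\|\Phi(v)\|_2$.

The map $\varphi$ is continuous and injective on $\Theta$. Indeed, if $\varphi(w)=\varphi(v)$, we may assume that $\Phi(w)=t\,\Phi(v)$ with $t\ge1$, and then $w=tv$. A best bundle for $v$ at the price $\rho_0$ is non-empty, so $t>1$ would give $\psi(tv,\rho_0)>t\,\psi(v,\rho_0)$. Hence $t=1$.

By compactness there is $r\in(0,1)$ such that $\|\varphi(v)-\varphi(w)\|_2\le2r$ implies $\|v-w\|\le\eta$. Choose $w_1,\dots,w_N$ so that the points $\varphi(w_j)$ form an $r$-net of $\varphi(\Theta)$. For numbers $t_1,\dots,t_N\in[1,1+r^2]$, define the scores
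\[
Z_j(v):=t_j\langle\varphi(w_j),\Phi(v)\rangle=t_j\,\|\Phi(v)\|_2\Big(1-\tfrac12\|\varphi(w_j)-\varphi(v)\|_2^2\Big)>0 .
\]
Suppose that $i$ has the highest score, and let $d:=\|\varphi(w_i)-\varphi(v)\|_2$. Then $(1+r^2)(1-d^2/2)\ge1-r^2/2$. So $d^2\le3r^2$, and $\|v-w_i\|\le\eta$.

If the $t_j$ are independent and uniform, then for each $v$ the scores are almost surely distinct. By Fubini's theorem we can fix the $t_j$ so that the scores are distinct for $\mu$-almost all $v$. Let $\Theta_i$ be the set on which $Z_i$ exceeds all other scores by at least $\zeta$. For small $\zeta>0$, these sets have total measure at least $1-\varepsilon$.

Take an integer $n_0\ge(2^m+1)/\zeta$. Let $P_j$ contain each basic price vector as many times as the integer part of the corresponding coordinate of $n_0t_j\varphi(w_j)$. Add closed rounds to equalize the lengths. Then $n_0Z_j(v)-2^m\le P_j(v)\le n_0Z_j(v)$, which gives the required margin. \qed

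\subsection{Proof of Lemma~\ref{lem:ties}}\label{app:ties}

For every history $h$ and good $i$, draw $\xi_{h,i}$ independently and uniformly from $[0,1]$. Let $\A_r$, for $r=1,2,\dots$, be obtained from $\A$ by adding $\xi_{h,i}/r$ to the corresponding price.

Fix $v$ and $r$, and suppose that backward induction meets no ties at the histories that follow $h$. Play at those histories does not depend on the prices at $h$. So the difference between the buyer's objectives for two distinct bundles at $h$ is a non-constant affine function of $(\xi_{h,i})_{i\in M}$, and it is almost surely non-zero. By induction there are almost surely no ties at all. By Fubini's theorem we can fix $\xi$ so that, for $D$-almost all $v$, no algorithm $\A_r$ has a tie.

Consider such a $v$. There are finitely many strategies, and the equilibrium inequalities are preserved under limits of prices. So for all large $r$ the unique equilibrium against $\A_r$ is also an equilibrium against $\A$. Prices were only raised, hence $\pay_{\A_r}(v)\ge\pay_\A(v)$ for these $r$. By Fatou's lemma, some $\A':=\A_r$ satisfies $\E[\pay_{\A'}(V)]\ge\E[\pay_\A(V)]-\varepsilon/2$.

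Let $\Omega$ consist of the valuations with $|v|\le1/\zeta$ for which, in the backward induction against $\A'$, the best bundle at every history wins by at least $\zeta$. As $\zeta\downarrow0$, these sets increase to a set of full measure. Monotone convergence completes the proof. \qed

\end{document}
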